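\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbbm{1}}

\begin{document}

\title[A direct proof of Stackelberg-Nash null controllability]{A direct proof of
Stackelberg-Nash null controllability for stochastic parabolic equations with no
gradient noise or with deterministic drift coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

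\begin{abstract}
We give a direct construction of Stackelberg-Nash null controls for the stochastic
parabolic problem of Oukdach, Boulite, Elgrou and Maniar, in which two followers
share an observation region that meets the leaders' control region. The only
Carleman estimate used is the classical one for the deterministic heat equation,
and the followers' penalties need not be large. We assume stochastic parabolicity
and that, near the final time, either the noise has no gradient term or the drift
coefficients are deterministic. The original theorem is stated without this
alternative, but its proof has a gap when the noise has a gradient term. Our first
case contains what that proof establishes, and our second closes part of the gap.
Gradient noise combined with random drift coefficients up to the final time is not
covered.
\end{abstract}

\maketitle

\section{Introduction and the main result}

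This note revisits the hierarchical control problem of \cite{OBEM}. Fix $T>0$, a
bounded connected open set $G\subset\mathbb{R}^N$ with smooth boundary $\Gamma$, and
nonempty open sets $\cO,\cO_i,\cO_{i,d}\subset G$, $i=1,2$. Put $Q=(0,T)\times G$ and
$\Sigma=(0,T)\times\Gamma$. Functions defined on a subset of $G$ are extended by zero.

Let $W$ be a real Brownian motion on a complete probability space
$(\Omega,\cF,\mathbb{P})$, with augmented natural filtration $\{\cF_t\}$. ``Adapted''
means progressively measurable, and a subscript $\cF$ marks a space of adapted
processes. We write $\|\cdot\|$ for the norm of $L^2(\Omega\times Q)$, or of
$L^2(\Omega\times G)$ in the case of initial data, and we set
\[
\cH_i=L^2_\cF(0,T;L^2(\cO_i)),\qquad \cH_{i,d}=L^2_\cF(0,T;L^2(\cO_{i,d})),
\]
\[
\cU=L^2_\cF(0,T;L^2(\cO))\times L^2_\cF(0,T;L^2(G)).
\]
The leaders $(u_1,u_2)\in\cU$ and the followers $v_i\in\cH_i$ act on the equation
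\begin{equation}\label{state}
\begin{cases}
dy=[Ay+u_1+v_1+v_2]\,dt+[a_2y+B_2\cdot\nabla y+u_2]\,dW(t)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G,
\end{cases}
\end{equation}
where $Ay=\Delta y+a_1y+B_1\cdot\nabla y$, the coefficients $a_1,a_2,B_1,B_2$ are
bounded and adapted, and $y_0\in L^2_{\cF_0}(\Omega;L^2(G))$. We impose the usual
parabolicity condition
\begin{equation}\label{parab}
|B_2|_\infty^2<2,
\end{equation}
under which \eqref{state} is well posed \cite{KR}. This condition is not written in
\cite{OBEM}, where well-posedness is taken as known. We use it only for the
well-posedness of \eqref{state} and of its adjoint equation.

Given $\alpha_i,\beta_i>0$ and targets $y_{i,d}\in\cH_{i,d}$, the costs of the
followers and of the leaders are
\[
J_i=\frac{\alpha_i}{2}\|\one_{\cO_{i,d}}y-y_{i,d}\|^2+\frac{\beta_i}{2}\|v_i\|^2,
\qquad J=\frac12\big(\|u_1\|^2+\|u_2\|^2\big).
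\]
For fixed leaders, $(v_1,v_2)$ is a Nash equilibrium if neither follower can lower
its cost $J_i$ by changing $v_i$ alone. The geometric assumption is that of
\cite{OBEM}:
\begin{equation}\label{geom}
\cO_{1,d}=\cO_{2,d}=:\cO_d,\qquad \cO_d\cap\cO\neq\emptyset .
\end{equation}
We prove the following result.

\begin{thm}\label{main}
Assume \eqref{parab} and \eqref{geom}, and let $\alpha_i,\beta_i>0$. Suppose that,
for some $s\in[0,T)$, one of the following holds:
\begin{enumerate}
\item[\textup{(A)}] $B_2=0$ on $(s,T)$;
\item[\textup{(B)}] $a_1$ and $B_1$ are deterministic on $(s,T)$.
\end{enumerate}
Then there are a constant $C$ and a positive nondecreasing function $\rho$ on
$[0,T)$, tending to $+\infty$ at $T$, with the following property. Let
$y_0\in L^2_{\cF_0}(\Omega;L^2(G))$, and let $y_{i,d}\in\cH_{i,d}$ satisfy
$\|\rho y_{i,d}\|<\infty$. Then there are leaders for which the state at the Nash
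equilibrium satisfies
\[
y(T)=0\quad\text{in }G,\quad\mathbb{P}\text{-a.s.}
\]
Exactly one such pair $(\widehat u_1,\widehat u_2)$ minimizes $J$ among them, and
\begin{equation}\label{cost}
\|\widehat u_1\|^2+\|\widehat u_2\|^2\le
C\Big[\|y_0\|^2+\sum_{i=1}^2\alpha_i^2\|\rho y_{i,d}\|^2\Big].
\end{equation}
In case \textup{(A)} one can take $\rho(t)=e^{c/(T-t)}$ with $c>0$.
\end{thm}

Here and below, $\rho$ and the constants may depend on the open sets, on $T$ and $s$,
and on the coefficients. They depend on $\alpha_i,\beta_i$ only through an upper
bound $M$ for the numbers $1/\beta_i$ and $\alpha_i/\beta_i$. In particular, they are
independent of $\alpha_i,\beta_i$ in the range $\beta_i\ge\max(1,\alpha_i)$.

\begin{rmk}\label{gap}
Theorem 1.1 of \cite{OBEM} asserts this controllability result for large $\beta_i$,
without assuming (A) or (B). In the latter respect Theorem \ref{main} falls short of
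the statement printed there. However, the proof in \cite{OBEM} does not cover a
nonzero $B_2$, for the following reason (notation and numbering are those of the
arXiv version). In the proof of Lemma 3.4 there, the Carleman estimate (3.3) is
applied to a process $h$ with diffusion coefficient $a_2h+B_2\cdot\nabla h$. This puts
\[
\lambda^2\,\E\int_Q\theta^2\varphi^2|B_2\cdot\nabla h|^2
\quad\text{on the right, against only}\quad
\lambda\,\E\int_Q\theta^2\varphi|\nabla h|^2
\quad\text{on the left.}
\]
Since $\lambda\varphi$ is unbounded, the first term cannot be absorbed, even if $B_2$
is a small nonzero constant. It is missing from the resulting inequality (3.8). Thus
the argument of \cite{OBEM} applies to $B_2=0$, with random $a_1,a_2,B_1$ and large
$\beta_i$, and this is contained in case (A). Case (B) allows every bounded adapted
$a_2$ and every adapted $B_2$ satisfying \eqref{parab}.
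\end{rmk}

Stackelberg-Nash strategies for parabolic equations go back to D\'iaz and Lions
\cite{DL}, and the deterministic counterpart of Theorem \ref{main} is due to Araruna,
Fern\'andez-Cara and Santos \cite{AFS}. Their method is to prove an observability
inequality for the adjoint of the optimality system. It was carried over to stochastic
equations in \cite{OBEM} and later in \cite{EO1,EO2}. In \cite{OBEM} it requires the
forward and backward stochastic Carleman estimates of \cite{BBEM}, a local estimate of
one adjoint component by the other, a further Carleman estimate with modified weights,
and a passage to the limit in a penalized problem.

None of these steps is needed here, because we construct the controlled trajectory
directly. We control the constant-coefficient heat equation for each sample and take
conditional expectations. One Neumann series then restores the lower-order terms and
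the coupling, and a cut-off in time accounts for the data.

These devices have earlier sources. The variational construction of heat controls is
that of Fursikov and Imanuvilov \cite{FI}. Liu \cite{Liu} deduced a stochastic Carleman
estimate from the deterministic one by duality. L\"u and Wang \cite{LW} turn samplewise
controls of a forward equation into adapted ones by conditional expectation, which is
the closest antecedent of our argument. We apply this device to the backward equation
as well. Using the Carleman parameter to obtain a contraction is taken from
\cite{HLP}; see also \cite{ZXL}. Adding a fictitious control and then removing it is
the method of \cite{GP}. That a common observation region makes the followers' problem
coercive is already visible in \cite{DL}. Our contribution is the way these ideas are
combined, together with the reduction of (B) to (A).

Section \ref{s2} treats the followers' game. Section \ref{s3} solves the coupled system
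in weighted spaces, and Section \ref{s4} derives Theorem \ref{main}. Section \ref{s5}
comments on the case left open.

\section{Nash equilibrium}\label{s2}

Let $\cX$ be the space of processes $y\in L^2_\cF(0,T;H^1_0(G))$ of the form
\[
y(t)=y(0)+\int_0^tDy\,dr+\int_0^tY\,dW,
\]
with $y(0)\in L^2_{\cF_0}(\Omega;L^2(G))$, drift $Dy\in L^2_\cF(0,T;H^{-1}(G))$ and
diffusion coefficient $Y\in L^2_\cF(0,T;L^2(G))$. The diffusion coefficient of a
process is always denoted by the corresponding capital letter. We put
$\|y\|_*=\|y\|+\|\nabla y\|+\|Y\|$.

We use the following standard facts from the variational theory; see \cite{KR} and,
for backward equations, \cite{DM}. Elements of $\cX$ have continuous paths in $L^2(G)$,
and It\^o's formula gives
\begin{equation}\label{ito}
\E\langle y,z\rangle\Big|_0^T=\E\int_0^T\big(\langle Dy,z\rangle+\langle y,Dz\rangle
+\langle Y,Z\rangle\big)\,dt,\qquad y,z\in\cX .
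\end{equation}
Under \eqref{parab}, equation \eqref{state} with any adapted $L^2$ sources has a unique
solution in $\cX$, and $\|y\|_*+\|y(T)\|$ is bounded by a constant times the $L^2$
norms of the data. Likewise, for $g\in L^2_\cF(0,T;L^2(G))$ the equation
\begin{equation}\label{back}
-Dz=A^*z+a_2Z-\nabla\cdot(B_2Z)+g,\qquad z(T)=0,
\end{equation}
where $A^*z=\Delta z+a_1z-\nabla\cdot(B_1z)$, has a unique solution $z\in\cX$, and
$\|z\|_*\le C\|g\|$.

From now on \eqref{parab} and \eqref{geom} are in force.

\subsection{Existence and uniqueness}
Put $\gamma_i=\alpha_i/\beta_i$ and $\cH_d=\cH_{1,d}=\cH_{2,d}$. Let
$L_i:\cH_i\to\cH_d$ send $v_i$ to $\one_{\cO_d}y$, where $y$ solves \eqref{state} with
all other data equal to zero. The operator
\[
S=\mathrm{Id}+\gamma_1L_1L_1^*+\gamma_2L_2L_2^*
\]
is self-adjoint on $\cH_d$ and $S\ge\mathrm{Id}$, so it has an inverse of norm at most
one.

\begin{prop}\label{nash}
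For all $\alpha_i,\beta_i>0$ and all leaders there is exactly one Nash equilibrium. It
is a bounded linear function of $(y_0,u_1,u_2,y_{1,d},y_{2,d})$.
\end{prop}

\begin{proof}
Write $\eta=\one_{\cO_d}y=q+L_1v_1+L_2v_2$, where $q$ is the contribution of
$y_0,u_1,u_2$. Since $J_i$ is convex and quadratic in $v_i$, the pair $(v_1,v_2)$ is an
equilibrium if and only if
\begin{equation}\label{foc}
v_i=\gamma_iL_i^*(y_{i,d}-\eta),\qquad i=1,2.
\end{equation}
Hence equilibria correspond, through \eqref{foc}, to solutions of
$S\eta=q+\sum_i\gamma_iL_iL_i^*y_{i,d}$, and $S$ is invertible.
\end{proof}

\subsection{Characterization of the equilibrium}
For $g\in\cH_d$, formula \eqref{ito} shows that $L_i^*g=\one_{\cO_i}z$, where $z$ solves
\eqref{back}. Set
\[
m=\gamma_1\one_{\cO_1}+\gamma_2\one_{\cO_2},\qquad
\xi_d=\gamma_1L_1^*y_{1,d}+\gamma_2L_2^*y_{2,d},
\]
and consider the following system for $y,z\in\cX$, with an adapted source $\xi$:
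\begin{equation}\label{opt}
\begin{cases}
\phantom{-}Dy=Ay-mz+\xi+u_1,& y(0)=y_0,\\
-Dz=A^*z+a_2Z-\nabla\cdot(B_2Z)+\one_{\cO_d}y,& z(T)=0.
\end{cases}
\end{equation}
This system places no condition on $Y$. Given a solution with $\xi=\xi_d$, define
\begin{equation}\label{u2}
u_2=Y-a_2y-B_2\cdot\nabla y,\qquad v_i=\gamma_i(L_i^*y_{i,d}-\one_{\cO_i}z).
\end{equation}
Then \eqref{state} and \eqref{foc} hold. Thus $y$ is the state at the Nash equilibrium
associated with $(u_1,u_2)$.

\begin{lm}\label{free}
\begin{enumerate}[(i)]
\item For every $y_0$ and every $\xi\in L^2_\cF(0,T;L^2(G))$, system \eqref{opt} with
$u_1=0$ has a solution $(\bar y,\bar z)$ such that
$\|\bar y\|_*+\|\bar z\|_*\le C(\|y_0\|+\|\xi\|)$.
\item For every positive nondecreasing function $\rho$ on $[0,T)$, we have
$\|\rho\xi_d\|\le C\sum_i\alpha_i\|\rho y_{i,d}\|$.
\end{enumerate}
\end{lm}

\begin{proof}
(i) Let $y[f]$ be the solution of \eqref{state} with $u_2=0$ and with $f$ in place of
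$u_1+v_1+v_2$. Put $\eta=S^{-1}(\one_{\cO_d}y[\xi])$, let $\bar z$ solve \eqref{back}
with $g=\eta$, and put $\bar y=y[\xi-m\bar z]$. Then
$\one_{\cO_d}\bar y=S\eta-\sum_i\gamma_iL_iL_i^*\eta=\eta$, so \eqref{opt} holds. The
bound follows from well-posedness.

(ii) If $v_i$ vanishes before time $t$, so does $L_iv_i$. Taking adjoints, we get
$\|\one_EL_i^*g\|^2\le C\|\one_Eg\|^2$ for every time interval $E$ with right endpoint
$T$. Choose $E=\{\rho^2>r\}$ and integrate over $r>0$. This gives
$\|\rho L_i^*g\|\le C\|\rho g\|$, and we conclude because $\gamma_i\le M\alpha_i$.
\end{proof}

\section{Weighted solutions of the coupled system}\label{s3}

Fix $s\in[0,T)$ and put $I=(s,T)$. In this section, integrals without a specified
domain are taken over $I\times G$, and equations are understood on $I$. Let $\cX_0$
consist of the elements of $\cX$ that vanish on $[0,s]$ and at $T$, and let
\[
\cW=H^1(I;L^2(G))\cap L^2(I;H^2(G)\cap H^1_0(G)).
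\]
By \eqref{geom}, there is $\chi\in C_c^\infty(\cO\cap\cO_d)$ with $0\le\chi\le1$ and
$\chi=1$ on some ball. We recall the Carleman estimate for the heat equation with
observation on that ball; see \cite{FI} or \cite[Lemma 1.3]{FG}. The second Carleman
parameter has been fixed, and the two signs are exchanged by reversing time.

\begin{lm}[Fursikov and Imanuvilov]
There are a function $b\in C^2(\overline G)$ with $\min b>0$ and constants
$C,\lambda_0>0$ such that, for $\lambda\ge\lambda_0$ and
\[
\tau=\frac{\lambda}{(t-s)(T-t)},\qquad\theta=e^{-\tau b(x)},
\]
every $p\in\cW$ satisfies, for either sign,
\begin{equation}\label{carl}
\int\theta^2\Big(\tau^3p^2+\tau|\nabla p|^2+\tau^{-1}\big(p_t^2+|\Delta p|^2\big)\Big)
\le C\int\theta^2\Big(|p_t\pm\Delta p|^2+\chi^2\tau^3p^2\Big).
\end{equation}
\end{lm}

We have $\tau\ge4\lambda/T^2$ and $|\tau'|\le T\tau^2/\lambda$. After increasing
$\lambda_0$, we may therefore assume that $\tau\ge1$, $\tau b\ge2$ and
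$|\tau'|\le\tau^2$. Until $\lambda$ is fixed in Proposition \ref{coupled}, constants do
not depend on $\lambda\ge\lambda_0$. For $0\le j\le4$ put
\[
[f]_j^2=\E\int\theta^{-2}\tau^{-j}|f|^2 .
\]
Each of these norms dominates the unweighted $L^2$ norm up to a constant, and
\begin{equation}\label{gain}
[f]_{j+1}\le C\lambda^{-1/2}[f]_j .
\end{equation}

We begin with an energy estimate.

\begin{lm}\label{energy}
Let $\sigma=\pm1$, and let $y\in\cX_0$ satisfy $\sigma Dy-\Delta y=f+\nabla\cdot F$.
Suppose that $R=[y]_0+[f]_4+[F]_2$ is finite. Then $[Y]_2\le C(R+[\nabla y]_2)$. If
$Y=0$, then $[\nabla y]_2\le CR$.
\end{lm}

\begin{proof}
For $n\ge\min\tau$ put $\tau_n=\min(\tau,n)$ and $w=e^{2\tau_nb}\tau_n^{-2}$. This weight
is bounded, with $|w_t|\le C\tau_n^2w$ and $|\nabla w|\le C\tau_nw$. Formula \eqref{ito}
for $y$ and $wy$ gives
\[
\E\int w\big(2|\nabla y|^2-\sigma Y^2\big)
=\E\int\Big(\sigma w_ty^2+2wfy-2wF\cdot\nabla y-2y(\nabla y+F)\cdot\nabla w\Big).
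\]
By Young's inequality, the absolute value of the right side is at most
\[
\E\int w|\nabla y|^2+C\,\E\int w\big(\tau_n^2y^2+\tau_n^{-2}f^2+|F|^2\big)
\le\E\int w|\nabla y|^2+CR^2 .
\]
The last step uses that $e^{2\tau_nb}\tau_n^{-j}$ increases with $n$ to
$\theta^{-2}\tau^{-j}$ for $j\le4$, because $\tau_nb\ge2$. Both assertions follow by
monotone convergence.
\end{proof}

The next statement treats the forward and the backward heat equation at once.

\begin{prop}\label{heat}
Let $\sigma=\pm1$ and $\lambda\ge\lambda_0$. There is a linear map
$(f,F)\mapsto(y,k)\in\cX_0\times\cX_0$, defined on adapted pairs with
$R=[f]_3+[F]_1<\infty$, such that $k$ vanishes outside $\operatorname{supp}\chi$ and
\begin{gather}
\sigma Dy-\Delta y=f+\nabla\cdot F+k,\label{heq}\\
[y]_0+[\nabla y]_2+[Y]_2\le CR,\label{hy}\\
\|k\|_*+\|Dk\|+\|\Delta k\|\le CR.\label{hk}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: deterministic data.} By time reversal it suffices in this step to treat
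$\sigma=1$. Put $Pq=-q_t-\Delta q$, and complete $\cW$ for the inner product
\[
(p,q)=\int\theta^2\big(Pp\,Pq+\chi^2\tau^3pq\big).
\]
By \eqref{carl}, the elements of the completion are functions that have the regularity
of $\cW$ on compact subintervals of $I$ and still satisfy \eqref{carl}. Also by
\eqref{carl}, the linear form $q\mapsto\int(fq-F\cdot\nabla q)$ has norm at most $CR$.
Let $p$ be its Riesz representative, and set
\[
y=\theta^2Pp,\qquad k=-\chi^2\theta^2\tau^3p .
\]
Then $[y]_0^2+[k]_3^2\le(p,p)\le CR^2$, and
\[
\int y\,Pq=\int\big((f+k)q-F\cdot\nabla q\big)\qquad\text{for all }q\in\cW .
\]
Let $\zeta$ be the weak Dirichlet solution of $\zeta_t-\Delta\zeta=f+\nabla\cdot F+k$
with $\zeta(s)=0$. Integration by parts gives
$\int(y-\zeta)Pq=\langle\zeta(T),q(T)\rangle$ for all $q\in\cW$. Choosing $q$ with
$Pq=y-\zeta$ and $q(T)=0$, we get $y=\zeta$. The same identity then forces $\zeta(T)=0$.
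Thus $y$ solves \eqref{heq} and vanishes at both ends of $I$. Lemma \ref{energy} gives
$[\nabla y]_2\le CR$.

The function $\chi^2\theta^2\tau^3$, its time derivative, and its space derivatives up
to order two are bounded by $C\theta^2\tau^5\le C\theta\tau^{-1/2}$. Hence \eqref{carl}
yields $|k|_\cW\le CR$. In particular $k\in C(\overline I;L^2(G))$, so $[k]_3<\infty$
forces $k(s)=k(T)=0$.

\emph{Step 2: adapted data.} Step 1 defines a fixed bounded linear operator. Applying it
to each sample of $(f,F)$, we obtain measurable processes $\tilde y,\tilde k$ that obey
the same bounds in mean square. They need not be adapted. Let $\Pi$ be the orthogonal
projection onto adapted processes, $(\Pi g)(t)=\E[g(t)\,|\,\cF_t]$, and put
\[
y=\Pi\tilde y,\qquad k=\Pi\tilde k .
\]
The operator $\Pi$ fixes $f$ and $F$. It commutes with space derivatives and with
multiplication by deterministic functions. In particular, it increases none of the norms
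$\|\cdot\|$ and $[\,\cdot\,]_j$.

We claim that
\begin{equation}\label{lift}
y\in\cX_0,\qquad Dy=\Pi\tilde y_t,\qquad \|Y\|^2=-2\,\E\int_I\langle Dy,y\rangle\,dt .
\end{equation}
Put $g=\Pi\tilde y_t\in L^2_\cF(I;H^{-1}(G))$, and let a subscript $j$ denote
coordinates in an orthonormal basis of Dirichlet eigenfunctions of $\Delta$. Since
$\tilde y(T)=0$, the tower property gives
\[
y_j(t)=-\E\Big[\int_t^Tg_j\,dr\,\Big|\,\cF_t\Big]
=\int_s^tg_j\,dr-\E\Big[\int_s^Tg_j\,dr\,\Big|\,\cF_t\Big].
\]
By martingale representation, $dy_j=g_j\,dt+Y_j\,dW$. Moreover $y_j(s)=y_j(T)=0$,
because $\tilde y$ vanishes at these times. It\^o's formula therefore gives
$\E\int_IY_j^2\,dt=-2\,\E\int_Ig_jy_j\,dt$. The sum over $j$ converges, since $g$ is
square integrable in $H^{-1}(G)$ and $y$ in $H^1_0(G)$. This proves \eqref{lift}, and
the same argument applies to $k$.

Applying $\Pi$ to the equation for $\tilde y$ now gives \eqref{heq}. The bounds of Step 1
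pass to $y$ and $k$. It remains to bound the two diffusion coefficients. Lemma
\ref{energy} gives $[Y]_2\le CR$, and \eqref{lift} for $k$ gives
$\|K\|^2\le2\|Dk\|\,\|k\|\le CR^2$.
\end{proof}

We now restore the lower-order terms and the coupling.

\begin{prop}\label{coupled}
There are $\lambda\ge\lambda_0$ and $C>0$ with the following property. For all adapted
$f_0,g_0$ with $[f_0]_3+[g_0]_3<\infty$, there exist $y,z\in\cX_0$ and
$u_1\in L^2_\cF(I;L^2(\cO))$ such that
\begin{equation}\label{ceq}
Dy=Ay-mz+f_0+u_1,\qquad -Dz=A^*z+a_2Z+\one_{\cO_d}y+g_0,
\end{equation}
and $\|u_1\|+\|y\|_*\le C([f_0]_3+[g_0]_3)$.
\end{prop}

\begin{proof}
Consider the Banach space of adapted triples $(f,g,F)$ with norm $[f]_3+[g]_3+[F]_1$.
Proposition \ref{heat} associates a pair $(y_1,k_1)$ with $(f,0)$ and $\sigma=1$, and a
pair $(z,k_2)$ with $(g,F)$ and $\sigma=-1$. Define the linear operator
\[
\Lambda(f,g,F)=\big(a_1y_1+B_1\cdot\nabla y_1-mz,\ \ a_1z+a_2Z+\one_{\cO_d}y_1,\ \
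-B_1z\big).
\]
Every term here is measured in a norm whose index exceeds by at least one the index
available in \eqref{hy}. By \eqref{gain}, the norm of $\Lambda$ is at most
$C\lambda^{-1/2}$. Fix $\lambda$ so that this is at most $1/2$, and take
\[
(f,g,F)=\sum_{n\ge0}\Lambda^n(f_0,g_0,0).
\]
This triple has norm at most $2([f_0]_3+[g_0]_3)$ and equals
$\Lambda(f,g,F)+(f_0,g_0,0)$. Hence
\[
Dy_1=Ay_1-mz+f_0+k_1,\qquad -Dz=A^*z+a_2Z+\one_{\cO_d}y_1+g_0+k_2 .
\]
The fictitious control $k_2$ is supported in $\cO\cap\cO_d$, so it can be made part of
the state. Indeed,
\[
y=y_1+k_2,\qquad u_1=k_1+Dk_2-Ak_2
\]
satisfy \eqref{ceq}, and $u_1$ is supported in $\cO$. The estimate follows from
\eqref{hy} and \eqref{hk}.
\end{proof}

\section{Null controllability result}\label{s4}

We first control system \eqref{opt} with a general source.

\begin{prop}\label{null}
Assume \textup{(A)} or \textup{(B)}. There are $C>0$ and a positive nondecreasing
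function $\rho$ on $[0,T)$, tending to $+\infty$ at $T$, with the following property. For
every $y_0$ and every adapted $\xi$ with $\|\rho\xi\|<\infty$, there are
$u_1\in L^2_\cF(0,T;L^2(\cO))$ and a solution $(y,z)$ of \eqref{opt} such that
\begin{equation}\label{goal}
y(T)=0,\qquad\|u_1\|+\|y\|_*\le C\big(\|y_0\|+\|\rho\xi\|\big).
\end{equation}
In case \textup{(A)} one can take $\rho(t)=e^{c/(T-t)}$.
\end{prop}

\begin{proof}
\emph{Case \textup{(A)}.} Take $\lambda$ from Proposition \ref{coupled}, and put
$s'=(s+T)/2$, $c=2\lambda\max b/(T-s)$ and $\rho=e^{c/(T-t)}$. Then $\theta^{-1}\le\rho$
on $[s',T)$. Choose $\kappa\in C^1([0,T])$ equal to $1$ on $[0,s']$ and to $0$ near $T$.
With $(\bar y,\bar z)$ from Lemma \ref{free}(i), set
\[
f_0=(1-\kappa)\xi-\kappa'\bar y,\qquad g_0=\kappa'\bar z .
\]
Since $\kappa'$ has compact support in $I$, we have
$[f_0]_3+[g_0]_3\le C(\|y_0\|+\|\rho\xi\|)$. Let $(y^\circ,z^\circ,u_1)$ be given by
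Proposition \ref{coupled}, with $u_1=0$ before time $s$. The product $B_2Z^\circ$
vanishes on $(0,T)$, because $Z^\circ=0$ before $s$ and $B_2=0$ after $s$. Therefore
\[
y=\kappa\bar y+y^\circ,\qquad z=\kappa\bar z+z^\circ
\]
solve \eqref{opt}, and \eqref{goal} holds.

\emph{Case \textup{(B)}.} Suppose first that $\xi$ vanishes after some time $r\in(s,T)$.
Replace $a_2$ and $B_2$ by zero on $(r,T)$. Case (A) provides a solution of the modified
system with
\begin{equation}\label{piece}
y(T)=0,\qquad\|u_1\|+\|y\|_*\le C(r)\big(\|y_0\|+\|\xi\|\big).
\end{equation}
For $t>r$, replace $y(t)$, $z(t)$ and $u_1(t)$ by their conditional expectations given
$\cF_r$. This preserves the values at $r$ and the zero values at $T$, and it removes the
stochastic integrals over $(r,t)$. The new $y$ and $z$ thus belong to $\cX$, with $Y=Z=0$
on $(r,T)$, and \eqref{piece} still holds. They still solve the modified system, whose
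coefficients are deterministic on $(r,T)$. But $a_2$ and $B_2$ enter \eqref{opt} only as
factors of $Z$. Hence the new processes solve the original system \eqref{opt} as well.

For general $\xi$, choose $0=t_0<t_1<\cdots$ with $t_1>s$ and $t_n\to T$, and a
nondecreasing sequence $C_n\ge\max(1,C(t_n))$. Put $\rho=2^nC_n$ on $[t_{n-1},t_n)$. Let
$(y^n,z^n,u_1^n)$ be the solution just constructed for the source
$\one_{[t_{n-1},t_n)}\xi$, with initial state $y_0$ if $n=1$ and $0$ otherwise. By
\eqref{piece},
\[
\sum_{n\ge1}\big(\|u_1^n\|+\|y^n\|_*\big)\le C_1\|y_0\|+\|\rho\xi\| .
\]
Moreover $\|z^n\|_*\le C\|y^n\|$, and by \eqref{opt} the series of drifts converge in
$L^2_\cF(0,T;H^{-1}(G))$. The sums therefore solve \eqref{opt} and satisfy \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{free}(ii), Proposition \ref{null} applies with $\xi=\xi_d$. Define $u_2$ by
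\eqref{u2}, so that $\|u_2\|\le C\|y\|_*$. The state at the Nash equilibrium associated
with $(u_1,u_2)$ is $y$, and it vanishes at $T$. By \eqref{goal} and Lemma
\ref{free}(ii), this pair of leaders obeys the bound \eqref{cost}.

By Proposition \ref{nash}, the leaders whose equilibrium state vanishes at $T$ form a
closed affine subspace of $\cU$, and we have just shown that it is nonempty. Its unique
element of least norm minimizes $J$ and also obeys \eqref{cost}.
\end{proof}

\section{Additional comments and an open problem}\label{s5}

\begin{itemize}
\item The penalties $\beta_i$ need not be large for two reasons. The operator $S$ is
invertible by positivity, and the coupling is small in the weighted norms because
$\lambda$ is large.

\item The two halves of \eqref{geom} play separate roles. The common observation region
gives the positivity of $S$ and reduces the optimality system to one backward equation.
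The condition $\cO\cap\cO_d\ne\emptyset$ allows the fictitious control to be moved into
the state.

\item We do not know whether Theorem \ref{main} remains true when neither (A) nor (B)
holds. To include $\nabla\cdot(B_2Z)$ in the operator $\Lambda$ one would have to bound
$[B_2Z]_1$, whereas \eqref{hy} bounds only $[Z]_2$. This is the dual form of the missing
power of $\lambda\varphi$ in Remark \ref{gap}.
\end{itemize}

\end{document}
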